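# Nearly Monotone Pricing in Posted-Price Auctions with Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated posted-price auctions, a seller who never raises his price has regret $\Omega(\sqrt T)$. We determine how far this barrier falls when a deterministic seller may raise the price a fixed number $B\ge1$ of times. Against a truthful buyer, the regret stays polynomial. Against a strategic buyer with known discount factor $\gamma$, it becomes subpolynomial and has a phase transition at $\gamma^*=(\sqrt5-1)/2$. The minimax regret is $\Theta((\log T)^{1/B})$ for $\gamma\ge\gamma^*$ and $\exp(\Theta((\log T)^{1/2^B}))$ for $\gamma<\gamma^*$. In particular, one price increase can reduce the regret from $\sqrt T$ to $\log T$. The second rate is achievable even when $\gamma$ is only known to lie in a closed subinterval of $(0,1)$.

## 1 Introduction

A seller who repeatedly faces the same buyer can try to learn her valuation from her purchases. If she is truthful, the optimal regret over $T$ rounds is $\Theta(\log\log T)$ [Kleinberg and Leighton, 2003]. Amin et al. [2013] considered a *strategic* buyer, who knows the seller's algorithm and maximizes her discounted surplus. They obtained regret $O(\sqrt T)$ by lowering the price slowly.

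Mohri and Muñoz Medina [2014] proved an $\Omega(\sqrt T)$ lower bound for such monotone algorithms. They then gave up monotonicity and obtained regret $O(\log T\log\log T)$ with a penalized fast search. For a fixed discount factor, Drutsa [2017] improved this to $O(\log\log T)$. Haghtalab et al. [2022] obtained $O(\log T)$ with an additive dependence on the buyer's patience. In all three algorithms, the number of price increases grows with $T$.

This leaves open how much monotonicity must be given up. We allow $B$ price increases and any number of decreases. To our knowledge, no strategic regret bound better than $O(\sqrt T)$ was known for constant $B$. We establish the following minimax rates, where $\gamma^*=(\sqrt5-1)/2\approx0.618$.

| Buyer | $B=0$ | $B=1$ | Any fixed $B\ge1$ |
|---|---|---|---|
| Truthful | $\Theta(\sqrt T)$ | $\Theta(T^{1/3})$ | $\Theta(T^{1/(B+2)})$ |
| Strategic, $\gamma<\gamma^*$ | $\Theta(\sqrt T)$ | $e^{\Theta(\sqrt{\log T})}$ | $e^{\Theta((\log T)^{1/2^B})}$ |
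| Strategic, $\gamma\ge\gamma^*$ | $\Theta(\sqrt T)$ | $\Theta(\log T)$ | $\Theta((\log T)^{1/B})$ |

The truthful rates are elementary (Section 3), and the case $B=0$ is essentially known. The remaining entries are our contribution, with algorithms in Section 4 and matching lower bounds in Section 5. They show that, once a single increase is allowed, the seller learns far more cheaply from a strategic buyer than from a truthful one.

Restrictions on price movements have been studied for non-strategic demand, including few price changes [Cheung et al., 2017] and markdown constraints [Jia et al., 2022]. Limits on increases alone also arise in price regulation [Denter, 2026]. The closest earlier work is that of Drutsa [2018], who uses the buyer's foresight to meet the opposite constraint: his algorithm never *lowers* its price and has regret $O(\log\log T)$. That guarantee needs a condition on the discounting which, as we recall it, is $\gamma>\gamma^*$ in the geometric case. For our problem, we prove that $\gamma^*$ is the exact threshold. Zuo [2026] obtains regret independent of $T$ using menus of fractional allocations, which are unavailable here.

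We borrow several tools. Our first stage is the algorithm of Amin et al. Waiting until the future is negligible is a standard device in the papers above. Threatening to stop selling appears, for example, in Zuo [2026], and our rebates in Section 4.3 follow the payment rule of Myerson [1981]. The role of the golden ratio in non-integer base expansions is classical [Erdős et al., 1990]. All proofs below are self-contained.

## 2 Setup

The buyer has a private valuation $v\in[0,1]$. In round $t=1,\dots,T$, the seller posts a price $p_t\in[0,1]$, which the buyer accepts ($a_t=1$) or rejects ($a_t=0$). The seller commits to a deterministic algorithm $\mathcal A$, which may depend on $T$. We view it as a binary tree whose nodes are histories $h=a_1\cdots a_{t-1}$, labeled with prices $p(h)$.

A strategic buyer with discount factor $\gamma\in(0,1)$ chooses a path maximizing $\sum_t\gamma^{t-1}a_t(v-p_t)$. A truthful buyer accepts exactly when $p_t\le v$. In both cases, the regret is
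$$\mathrm{Reg}(\mathcal A,v)=Tv-\sum_{t=1}^Ta_tp_t .$$
All our bounds hold however the strategic buyer breaks ties.

Write $T_\gamma=1/(1-\gamma)$. An optimal path remains optimal from each node it visits. The best surplus from any node, discounted to that node, lies in $[0,vT_\gamma]$.

Logarithms are natural and $T$ is assumed sufficiently large. Implied constants may depend on $B$ and on $\gamma$, or on the interval known to contain $\gamma$.

## 3 Nearly monotone algorithms

**Definition 1.** An algorithm is *$B$-monotone* if, on every path of its tree, at most $B$ rounds satisfy $p_{t+1}>p_t$. A *run* of a path is a maximal interval of rounds on which the price is nonincreasing.

Every path thus has at most $B+1$ runs. The monotone algorithms of Mohri and Muñoz Medina are $0$-monotone. Their lower bound for truthful buyers extends as follows.

**Proposition 1.** *Against a truthful buyer, the minimax regret of $B$-monotone algorithms is $\Theta(T^{1/(B+2)})$.*

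*Proof.* Let $M=\lceil T^{1/(B+2)}\rceil$. Given an interval $[a,b]$ containing $v$, offer $b-j(b-a)/M$ for $j=1,2,\dots$ until a price is accepted. This shrinks the interval by a factor $M$. Perform $B+1$ such sweeps and keep the last price. The regret is at most $(B+1)M+TM^{-B-1}$.

Conversely, suppose that the regret is at most $R$. A buyer with $v\ge1/2$ rejects at most $2R$ times. Within each run her rejections precede her acceptances, so her path is determined by the number of rejections in each run. Two valuations sharing a path differ by at most $R/T$. Hence $(2R+1)^{B+1}R/T\ge1/2$. ∎

A truthful buyer reveals nothing while the price is below her valuation. A strategic buyer can be paid, through later prices, to reject at such a time. The timing of her rejection then carries information, and waiting for it is cheap because she buys in the meantime. Our algorithms exploit this.

## 4 Optimal algorithms

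In Sections 4.1 and 4.2, the seller knows only that $\gamma\in[\gamma_1,\gamma_2]\subset(0,1)$. Put $\tau=1/(1-\gamma_2)$ and $K=3\tau^2$. We assume $v\ge1/T$, since otherwise the regret is at most $1$.

To *hold* a price means to offer it and ignore the responses. The buyer therefore accepts a held price below $v$ and rejects one above $v$. Prescribed prices are clipped to $[0,1]$. If a formula is undefined, the seller keeps his current price to the end. Neither convention comes into play on an optimal path.

### 4.1 A first estimate

We will use the following stopping lemma twice.

**Lemma 1.** *Let $\eta>0$ and let $z_0,z_1,\dots$ be reals with $z_0<K\eta$. Let $i^*$ be the first index with $z_{i^*}\ge K\eta$, and suppose that $z_{i+1}-z_i\le\eta$ for $i\ge i^*-1$. Suppose that options $i\in\{0,1,\dots,\infty\}$ have values $V_i$ satisfying:*

- *$V_{i^*}\ge\gamma^{i^*}(z_{i^*}-\eta)$;*
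- *$V_i\le\gamma^i(z_i+\eta)$ for $i^*<i<\infty$;*
- *$V_i\le0$ if $i=\infty$ or $z_i<-\eta$.*

*Then every best option satisfies $i\le i^*$ and $|z_i|\le(K+1)\eta$.*

*Proof.* Since $V_{i^*}>0$, the options in the third item are not best. For $j\ge1$, we have $(j+1)\gamma^j\le\tau$ and $1-\gamma^j\ge1/\tau$. Hence
$$\gamma^{-i^*}(V_{i^*}-V_{i^*+j})\ge(1-\gamma^j)z_{i^*}-\eta-(j+1)\gamma^j\eta\ge(3\tau-1-\tau)\eta>0 .$$
Finally, $z_i<(K+1)\eta$ for all $i\le i^*$. ∎

The procedure $\mathsf{Markdown}(R)$ offers $(1-1/R)^i$ in round $i+1$ until some price $\sigma$ is accepted. It then holds $\sigma$ for $D=\lceil\tau\log(\tau R)\rceil$ rounds.

**Lemma 2.** *If $16(K+1)\le R\le\sqrt T$, then $\mathsf{Markdown}(R)$ lasts $O(R\log T)$ rounds, has regret $O(R)$, and yields $|v-\sigma|\le(K+1)v/R$.*

*Proof.* Let $\eta=v/R$ and $z_i=v-(1-1/R)^i$. Then $i^*\le\lceil R\log(2/v)\rceil$, so option $i^*$ and its hold fit within the horizon. For $i\ge i^*-1$ the price is at most $v$, so $z_{i+1}-z_i\le\eta$.

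Let $V_i$ be $1-\gamma$ times the best surplus when the first acceptance occurs in round $i+1$. Then
$$V_i=\gamma^i\big[(1-\gamma)z_i+(\gamma-\gamma^{D+1})\max(z_i,0)+e_i\big],\qquad 0\le e_i\le\gamma^{D+1}v\le\eta/\tau .$$
If the horizon cuts the hold short, this expression with $e_i=0$ is an upper bound. Also $V_\infty=0$. Thus Lemma 1 applies. The regret is at most $vi^*+D+1=O(R)$, because $v\log(2/v)<1$. ∎

In particular, $\sigma/2\le v\le2\sigma$. We use $\sigma$ as the scale for all later errors.

**Definition 2.** The seller has *precision $L$* if he knows a price $q$ with $w\le v-q\le3w$, where $w=\sigma e^{-L}$.

An estimate with $|\hat v-v|\le w$ gives this precision, by taking $q=\hat v-2w$. After $\mathsf{Markdown}(R)$, the estimate $\hat v=\sigma$ gives precision $\log\frac{R}{2K+2}$. Here $q<\sigma$, so moving to $q$ is not an increase.

### 4.2 Buying back a good

The procedure $\mathsf{Buyback}(q,s,\eta,D)$ offers $q$ until the first rejection. If that rejection follows $i$ acceptances, the procedure returns the *rebate* $\rho=s+i\eta$ and holds the price $q-\rho$ for $D$ rounds.

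In effect, the seller makes increasing bids for one rejection. Put $\alpha=(1-\gamma)/\gamma$. A permanent rebate of $\alpha(v-q)$ would exactly compensate the buyer for the lost good.

**Lemma 3.** *Let $q<v$ and $\rho^*=\alpha(v-q)$. Suppose that*
$$0\le s\le\rho^*,\qquad \rho^*+(K+1)\eta\le q,\qquad \gamma^Dv\le\eta,$$
*and that at least $(\rho^*-s)/\eta+K+D+2$ rounds remain. Then the procedure ends within that many rounds, contains exactly one rejection, and returns $\rho$ with $|\rho-\rho^*|\le(K+1)\eta$.*

*Proof.* Put $d=v-q$, $r_i=s+i\eta$ and $z_i=r_i-\rho^*$. Let $U_i$ be $1-\gamma$ times the best surplus, from the start of the procedure, when the buyer first rejects after $i$ acceptances. For some $u_i\in[0,v]$,
$$U_i=(1-\gamma^i)d+\gamma^{i+1}\big[(1-\gamma^D)(d+r_i)+\gamma^Du_i\big].$$
Equivalently,
$$V_i:=\frac{U_i-d}{\gamma}=\gamma^i\big[z_i+\gamma^D(u_i-d-r_i)\big].$$
Thus $V_i\le\gamma^i(z_i+\eta)$. This upper bound remains valid if the price is clipped or the horizon is reached.

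Neither happens for $i^*$, and $d+r_{i^*}\le v$, so $V_{i^*}\ge\gamma^{i^*}(z_{i^*}-\eta)$. Never rejecting gives $V_\infty\le0$. Lemma 1 applies, with $i^*\le(\rho^*-s)/\eta+K+1$. The held price is below $v$, so it is always accepted. ∎

One rebate measures $\alpha(v-q)$. Two consecutive rebates therefore measure both $\alpha$ and $v$. They also predict the next rebate, which can then be searched for on a finer grid. This is the principle of Aitken extrapolation.

Given precision $L$, with price $q$ and $w=\sigma e^{-L}$, the procedure $\mathsf{Refine}(k)$ is as follows. The constant $C_1$ is fixed in the proof below.

1. Set $M=e^{L/8}$, $\eta_j=wM^{-j}$, $D=\lceil\tau(1+L+kL/8)\rceil$ and $q_1=q$.
2. For $j=1,\dots,k$, let $\rho_j$ be returned by $\mathsf{Buyback}(q_j,s_j,\eta_j,D)$, and set $q_{j+1}=q_j-\rho_j$. Here $s_1=s_2=0$, and $s_j=\max(0,\rho_{j-1}^2/\rho_{j-2}-C_1\eta_{j-2})$ for $j\ge3$.
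3. Return $\hat v=q_k+\rho_k/\hat\alpha_k$, where $\hat\alpha_j=(\rho_j-\rho_{j-1})/\rho_{j-1}$.

The price never increases during this procedure.

**Proposition 2.** *There are constants $c,L_0>0$ with the following property. Suppose that $L_0\le L\le\log T$, that $2\le k\le cL$, and that at least $T/2$ rounds remain. Then $\mathsf{Refine}(k)$ lasts $O(kT^{1/4})$ rounds, has regret $O(k)$, and yields precision $kL/8$.*

*Proof.* Let $[\alpha_-,\alpha_+]$ be the range of $\alpha$ over $[\gamma_1,\gamma_2]$. Set
$$\Lambda=1+2\alpha_+,\qquad c=\min\Big(1,\frac1{2\log\Lambda}\Big),\qquad C_1=(K+1)(1+8\Lambda).$$
Write $d_j=v-q_j$ and $\rho_j^*=\alpha d_j$. Then
$$\rho_{j+1}^*=\rho_j^*+\alpha\rho_j. \tag{1}$$
We prove by induction on $j\le k$ that
$$w\le d_j\le3w\Lambda^{j-1},\qquad|\rho_j-\rho_j^*|\le(K+1)\eta_j. \tag{2}$$

Suppose that (2) holds up to $j$. For large $L_0$, we have $(K+1)\eta_1\le\alpha_-w/2$, so $\rho_j\in[\rho_j^*/2,2\rho_j^*]$. This gives $d_j\le d_{j+1}\le\Lambda d_j$, which is the first part of (2) for $j+1$. For $j\ge2$, we also get $\rho_j\le4\Lambda\rho_{j-1}$ and, by (1),
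$$|\hat\alpha_j-\alpha|\le\frac{2(K+1)\eta_{j-1}}{\rho_{j-1}}. \tag{3}$$
Since $\rho_j^2/\rho_{j-1}=\rho_j+\hat\alpha_j\rho_j$, equations (1)–(3) give $|\rho_j^2/\rho_{j-1}-\rho_{j+1}^*|\le C_1\eta_{j-1}$. Hence
$$0\le\rho_{j+1}^*-s_{j+1}\le2C_1M^2\eta_{j+1}.$$
For the first two calls, $0\le\rho_j^*-s_j=O(w)=O(M^2\eta_j)$ holds directly.

We now check the remaining hypotheses of Lemma 3 for any call $j$ satisfying the first part of (2).

- We have $d_j+\rho_j^*+(K+1)\eta_j\le3w\Lambda^k\le3\sigma e^{-L/2}\le v$, so $\rho_j^*+(K+1)\eta_j\le q_j$.
- The choice of $D$ and $v\le2\sigma$ give $\gamma^Dv\le\eta_k\le\eta_j$.
- Each call needs $O(M^2+D)=O(e^{L/4})$ rounds. The total is $O(kT^{1/4})<T/2$.

Lemma 3 gives the second part of (2), both for $j=1$ and in the inductive step.

Each call has one rejection and $O(e^{L/4})$ acceptances, and each acceptance costs at most $3e^{-L/2}$. The regret is therefore $O(k)$.

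Finally, (3) gives $|\hat\alpha_k-\alpha|=O(1/M)$, so $\hat\alpha_k\ge\alpha_-/2$ for large $L_0$. Using (2) and (3),
$$|\hat v-v|\le\frac{|\rho_k-\rho_k^*|}{\alpha}+\frac{\rho_k|\hat\alpha_k-\alpha|}{\alpha\hat\alpha_k}=O(\eta_{k-1}).$$
Since $\eta_{k-1}=\sigma e^{-7L/8}e^{-kL/8}$, this error is at most $\sigma e^{-kL/8}$ for large $L_0$. ∎

**Theorem 1.** *Let $B\ge1$ and $0<\gamma_1\le\gamma_2<1$. There is a $B$-monotone algorithm with regret $\exp(O((\log T)^{1/2^B}))$ for all $v\in[0,1]$ and all $\gamma\in[\gamma_1,\gamma_2]$.*

*Proof.* Run $\mathsf{Markdown}(R)$ with $R=\lceil\exp(C(\log T)^{1/2^B})\rceil$. While the precision $L$ is less than $\log T$, run $\mathsf{Refine}(\lfloor cL\rfloor)$. Then hold $q$ to the end, at a cost of at most $3wT\le3$.

Each refinement replaces $L$ by at least $cL^2/16$, so it at least squares $cL/16$. For large $C$, at most $B$ refinements are needed. Their number does not depend on the buyer's responses, and the price can increase only immediately after a refinement. The algorithm is thus $B$-monotone.

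The stages before the final hold last $o(T)$ rounds, as Proposition 2 requires. The total regret is $O(R+B\log T)$. ∎

With a large constant $R$ and $k=16$, each refinement doubles the precision at constant cost. The same procedures therefore reach regret $O(\log\log T)$ with only $O(\log\log T)$ price increases.

### 4.3 Patient buyers

Each buyback multiplies $v-q$ by about $1/\gamma$, which limits the number of buybacks in a run. We now assume that $\gamma\ge\gamma^*$ is known, and show how to avoid this loss.

The buyer will first send a message by choosing among many acceptance patterns of almost equal worth to her. A single rebate, paid afterwards, makes her prefer an accurate message. The following lemma, proved in the Appendix, supplies the patterns.

Fix an integer $\ell$ with $\gamma^\ell\le1/3$ and $\gamma+\dots+\gamma^{\ell-1}>1$. One exists because $\gamma>1/2$. For an integer $R\ge2$, put $N=2^R$ and $\zeta=\gamma^{\ell R}/4$.

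**Lemma 4.** *Let $\gamma\ge\gamma^*$. Given $q\ge w>0$, there exist a length $n=O(R\log R)$, distinct words $u^1,\dots,u^N\in\{0,1\}^n$ with $O(R)$ zeros each, prices $q\ge\pi_1\ge\dots\ge\pi_n\ge q-w$, and numbers $\varepsilon_i\in[0,\zeta]$, such that the following hold whenever $w\le v-q\le3w$.*

*(a) For some $S(v)$ independent of $i$,*
$$\sum_{t=1}^n\gamma^{t-1}u^i_t(v-\pi_t)=S(v)+\gamma^n\varepsilon_i(v-\pi_n).$$

*(b) If $u^i_t=0$, then $\sum_{s=t+1}^n\gamma^{s-t}u^i_s(v-\pi_s)>v-\pi_t$.*

**Proposition 3.** *Let $\gamma\ge\gamma^*$ be known, and let $R\le\sqrt T$ be a sufficiently large integer. After $\mathsf{Markdown}(R)$, the seller can reach precision $R\log2$ in $O(R\log R)$ rounds, with regret $O(R)$ and no price increase on an optimal path. On any other path, the only possible increase during this procedure is to the price $1$, which is then kept to the end.*

*Proof.* We start with $w=(2K+2)\sigma/R$ and $q=\sigma-2w$, and apply Lemma 4. Put $x=v-\pi_n\in[w,4w]$. Choose $D=O(R)$ such that $2\sigma T_\gamma\gamma^D\le4w\zeta/N$.

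*Construction.* For $b\in\{0,1\}^R$, form the word
$$y=b_11^{\ell-1}\,b_21^{\ell-1}\cdots b_R1^{\ell-1}\,1^D,$$
and call $Y=\sum_t\gamma^{t-1}y_t$ its weight. Weights lie in $(1,T_\gamma)$. Since $\gamma^\ell\le1/3$, two words that first differ at $b_j$ have weights differing by at least $\gamma^{\ell(j-1)}/2\ge2\zeta$.

Number these words $y^1,\dots,y^N$ in increasing order of weight $Y_i$. Put $X_i=Y_i+\varepsilon_i$, so that $X_{i+1}-X_i\ge\zeta$. Define
$$\theta_j=\frac{4wj}{N},\qquad\rho_i=\frac1{Y_i}\sum_{j=i}^{N-1}\theta_j(X_{j+1}-X_j)\in[0,4wT_\gamma].$$

*Script $i$* consists of the responses $u^i$ at prices $\pi_1,\dots,\pi_n$, followed by the responses $y^i$ at the constant price $\pi_n-\rho_i$. The seller can implement these prices because the first $n$ responses identify $i$. As soon as the responses match no script, he posts the price $1$ to the end. For large $R$, prices along every script are nonincreasing and lie in $[0,v)$.

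*The buyer follows a script.* Consider a first departure from all scripts, at price $p$. Departing by rejecting earns $0$, whereas complying earns a positive amount. Departing by accepting earns $v-p$. Complying earns strictly more, by Lemma 4(b) within $u^i$ and by the choice of $\ell$ within $y^i$.

*The script reveals $v$.* Script $i$ gives surplus $S(v)+\gamma^nG_i$, where $G_i=xX_i+\rho_iY_i$. By construction,
$$G_{i+1}-G_i=(x-\theta_i)(X_{i+1}-X_i).$$
The rounds after the script add between $0$ and $\gamma^{n+D}vT_\gamma\le\gamma^n\cdot4w\zeta/N$. The chosen script $i$ thus satisfies $G_j-G_i\le4w\zeta/N$ for all $j$. Taking $j=i\pm1$ gives
$$\theta_{i-1}-4w/N\le x\le\theta_i+4w/N .$$
For $i=1$ or $i=N$, the missing inequality follows from $0\le x\le4w$. Hence $\hat v=\pi_n+\theta_i$ has error at most $8w/N\le\sigma2^{-R}$.

Finally, a script has $O(R)$ rejections and $O(R\log R)$ acceptances. Each acceptance costs $O(w)=O(1/R)$. ∎

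**Theorem 2.** *Let $B\ge1$ and let $\gamma\in[\gamma^*,1)$ be known. There is a $B$-monotone algorithm with regret $O((\log T)^{1/B})$ for all $v\in[0,1]$.*

*Proof.* Take $R=\lceil C(\log T)^{1/B}\rceil$. Run $\mathsf{Markdown}(R)$ and then the procedure of Proposition 3. While the precision is less than $\log T$, run $\mathsf{Refine}(k)$ with $k=\lfloor cR\log2\rfloor$. Then hold $q$ to the end.

For large $C$, we have $(R\log2)(k/8)^{B-1}\ge\log T$, so at most $B-1$ refinements occur. The price can increase once after the scripts and once after each refinement. A path that leaves the scripts has at most one increase. Every stage has regret $O(R)$. ∎

## 5 Lower bound

We now show that both rates are optimal. The threshold has a simple explanation. Suppose that the buyer gains $d$ per purchase and can buy twice before the price rises. Accepting is then worth at least $(1+\gamma)d$. If the price never falls, rejecting is worth at most $\gamma d/(1-\gamma)$. The second amount is smaller exactly when $\gamma<\gamma^*$, and then every such rejection requires a substantial concession from the seller.

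Fix $\gamma$ and a $B$-monotone algorithm. Let $R\ge2$ be an integer bounding its regret on $[1/2,1]$. Along the path of a buyer with $v\in[1/2,1]$, define
$$d_t=v-p_t,\qquad W_t=\sum_{s=t}^T\gamma^{s-t}a_sd_s,\qquad\Phi_t=\max\big(d_t,(1-\gamma)W_t\big),$$
with $W_{T+1}=0$. The buyer can reject forever, or accept once and then reject forever. Therefore $W_t\ge\max(0,d_t)$ and $0\le\Phi_t\le\min(1,W_t)$.

**Lemma 5.** *The path has at most $2R$ rejections, and $\sum_t\Phi_t\le T_\gamma R$.*

*Proof.* Since $a_td_t=W_t-\gamma W_{t+1}$,
$$\mathrm{Reg}(\mathcal A,v)=v\sum_t(1-a_t)+\gamma W_1+(1-\gamma)\sum_tW_t .$$
All three terms are nonnegative. ∎

Let $m\ge2$ be the least integer such that $\lambda:=(1-\gamma^m)/\gamma>1$. Then $m=2$ exactly when $\gamma<\gamma^*$.

**Definition 3.** A node at round $t$ is *open* if $t+m-1\le T$ and the prices in rounds $t,\dots,t+m-1$ are nonincreasing when the buyer keeps accepting from that node. Otherwise it is *closed*.

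This property depends only on the tree.

**Lemma 6.**

*(a) If $t$ and $t+1$ are in the same run, then $\Phi_{t+1}\ge\Phi_t$.*

*(b) If, in addition, $a_t=1$, then $\Phi_{t+1}\ge(1-\gamma)|d_t|$.*

*(c) If the buyer rejects at an open node in round $t$, then $\Phi_{t+1}\ge\lambda\Phi_t$.*

*Proof.* (a) We have $d_t\le d_{t+1}\le\Phi_{t+1}$. Moreover, $(1-\gamma)W_t$ is a convex combination of $a_td_t$ and $(1-\gamma)W_{t+1}$, both of which are at most $\Phi_{t+1}$.

(b) For $d_t\ge0$, this follows from (a). For $d_t<0$, the inequality $0\le W_t=d_t+\gamma W_{t+1}$ gives $W_{t+1}\ge|d_t|$.

(c) The buyer could accept $m$ times and then reject forever, so $(1-\gamma)W_t\ge(1-\gamma^m)d_t$. It follows that $(1-\gamma)W_t\ge(1-\gamma^m)\Phi_t$. Since she rejects, $\Phi_{t+1}\ge(1-\gamma)W_{t+1}=(1-\gamma)W_t/\gamma\ge\lambda\Phi_t$. ∎

We use this potential to bound how much one run can reveal. For a node $h$ and $\delta\in(0,1)$, let $E(h,\delta)$ be the set of valuations within $\delta$ of one of the prices $p(h0^j)$ with $0\le j\le2R$. Its measure is at most $2\delta(2R+1)$. Put
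$$n=2R+1+\frac{T_\gamma^2R}{\delta},\qquad J=\min\Big(2R,\frac{\log(T_\gamma/\delta)}{\log\lambda}\Big),\qquad Q=\begin{cases}2&\text{if }m=2,\\2^{(m-1)(2R+1)}&\text{if }m>2.\end{cases}$$

**Lemma 7.** *Consider the valuations in $[1/2,1]\setminus E(h,\delta)$ whose path has a run starting at $h$. For each of them, that run lasts at most $n$ rounds. Together they produce at most $(n+1)^{J+2}Q$ different response words during that run.*

*Proof.* The run begins with $j\le2R$ rejections. If it continues, the buyer accepts $p(h0^j)$, which is more than $\delta$ away from $v$. By Lemma 6(a) and (b), all later rounds of the run have $\Phi_t\ge\delta/T_\gamma$. By Lemma 5, there are at most $T_\gamma^2R/\delta$ such rounds. This proves the length bound.

Since $\Phi_t\le1$, Lemmas 5 and 6 also show that at most $J$ of these later rounds are rejections at open nodes.

The response word can be reconstructed by walking down the tree from $h$, given:

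- its length and the number $j$;
- the positions of the later rejections at open nodes;
- the list of responses at closed nodes.

The first two items have at most $(n+1)^{J+2}$ possibilities. It remains to encode the third.

If $m=2$, accepting at a closed node ends the run. All responses at closed nodes are then rejections, except possibly in the last round of the run. One bit suffices.

In general, if the buyer keeps accepting from a closed node, the run ends within $m-1$ rounds, counting the current one. Each closed node of the run is therefore between $0$ and $m-2$ rounds before a rejection or the last round of the run. There are at most $(m-1)(2R+1)$ such nodes, and one bit for each suffices. ∎

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $B\ge0$. Every $B$-monotone algorithm, even one that knows $\gamma$, has worst-case regret*

- *$\Omega(\sqrt T)$ if $B=0$;*
- *$\Omega((\log T)^{1/B})$ if $B\ge1$;*
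- *$\exp(\Omega((\log T)^{1/2^B}))$ if $B\ge1$ and $\gamma<\gamma^*$.*

*Proof.* Let $H_1$ contain only the root. For $b=1,\dots,B+1$, define
$$N_b=\max(1,|H_b|),\qquad\delta_b=\frac1{8(B+1)(2R+1)N_b},\qquad E_b=\bigcup_{h\in H_b}E(h,\delta_b).$$
Let $H_{b+1}$ be the set of nodes at which run $b+1$ starts for some valuation in $[1/2,1]\setminus(E_1\cup\dots\cup E_b)$. Let $n_b,J_b$ be the values of $n,J$ at $\delta_b$, and put $L_b=\log(RN_b)\ge\log2$. Then
$$\log(n_b+1)=O(L_b),\qquad J_b=O(\min(L_b,R)).$$

Each $E_b$ has measure at most $1/(4(B+1))$, so some $v\in[1/2,1]$ avoids all of them. The $b$-th run of this buyer, if it exists, starts in $H_b$. Her runs cover the horizon, so Lemma 7 gives
$$T\le n_1+\dots+n_{B+1},\qquad\text{and hence}\qquad\log T=O\Big(\max_{b\le B+1}L_b\Big). \tag{4}$$
For $B=0$, this reads $T\le n_1=O(R^2)$, which is the first claim.

The starting node and response word of a run determine the starting node of the next. By Lemma 7, $N_{b+1}\le N_b(n_b+1)^{J_b+2}Q$. Thus, for a constant $C$,
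$$L_1=\log R,\qquad L_{b+1}\le CL_b\min(L_b,R)+\log Q. \tag{5}$$

For every $\gamma$, we have $\log Q=O(R)$. Then (5) gives $L_2=O(\log^2R+R)=O(R)$ and $L_{b+1}=O(RL_b)$. By (4), $\log T=O(R^B)$, which is the second claim.

For $\gamma<\gamma^*$, we have $Q=2$. Then (5) gives $L_{b+1}=O(L_b^2)$. By (4), $\log T=O((\log R)^{2^B})$, which is the third claim. ∎

Theorems 1–3 together give our main result.

**Corollary 1.** *For fixed $B\ge1$ and fixed known $\gamma\in(0,1)$, the minimax strategic regret of $B$-monotone algorithms is*
$$\begin{cases}\exp\big(\Theta((\log T)^{1/2^B})\big)&\text{if }\gamma<\frac{\sqrt5-1}2,\\[4pt]\Theta\big((\log T)^{1/B}\big)&\text{if }\gamma\ge\frac{\sqrt5-1}2.\end{cases}$$
*The first rate is also the minimax regret when the seller knows only that $\gamma\in[\gamma_1,\gamma_2]\subset(0,1)$, with $\gamma_1<\gamma^*$.*

For $B=0$, the lower bound is attained by running $\mathsf{Markdown}(\lfloor\sqrt T\rfloor)$ and then holding $q$.

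The assumption $\gamma_1>0$ cannot be dropped. Fix a tree and a valuation that is not one of its finitely many prices. The buyer is then truthful for all sufficiently small $\gamma$. An algorithm that must handle every $\gamma\in(0,\gamma_2]$ is therefore subject to the polynomial lower bound of Proposition 1.

## 6 Conclusion

The $\sqrt T$ barrier for monotone pricing does not survive a single price increase. One increase gives logarithmic regret against a strategic buyer exactly when her known discount factor is at least $(\sqrt5-1)/2$, and gives subpolynomial regret for every discount factor in $(0,1)$. No fixed number of increases gives subpolynomial regret against a truthful buyer.

Our results concern deterministic sellers and buyers who optimize exactly. We leave open whether randomization moves the threshold, and whether the rate of Theorem 2 is achievable when $\gamma$ is only known to lie in an interval above $\gamma^*$.

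## Appendix: Proof of Lemma 4

**Case $\gamma>\gamma^*$.** Here $\gamma/(1-\gamma^2)>1$. Fix an integer $g$ with
$$\frac{\gamma}{1-\gamma^2}-\gamma^{g+1}T_\gamma>1 .$$
Set every $\pi_t=q$. Consider the words of length $n=n_0+g$ that have no two adjacent zeros and end in $1^g$. The Fibonacci recurrence shows that there are at least $(1/\gamma^*)^{n_0}$ of them.

Extend such a word by infinitely many ones. After any zero, the next letter is a one, and each subsequent pair of letters contains a one. The discounted number of later ones is thus at least $\gamma+\gamma^3+\dots=\gamma/(1-\gamma^2)$. Removing the extension loses at most $\gamma^{g+1}T_\gamma$. This proves (b).

The weights $\sum_t\gamma^{t-1}u_t$ lie in $[0,T_\gamma]$, which can be covered by at most $2T_\gamma/(\zeta\gamma^n)$ intervals of length $\zeta\gamma^n$. Some interval $[A,A+\zeta\gamma^n]$ therefore contains the weights of at least
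$$\frac{\zeta\gamma^g}{2T_\gamma}\Big(\frac{\gamma}{\gamma^*}\Big)^{n_0}$$
words. Since $\gamma>\gamma^*$ and $\log(1/\zeta)=O(R)$, this number is at least $2^R$ for some $n_0=O(R)$. Choose $2^R$ of these words and write their weights as $A+\gamma^n\varepsilon_i$. Then (a) holds with $S(v)=A(v-q)$.

**Case $\gamma=\gamma^*$.** Here $\gamma+\gamma^2=1$. Choose $g=O(\log R)$ with $\gamma^g<1/(4R)$. Each word consists of $R$ blocks, and each block is either $011\,1^g$ or $100\,1^g$. There are $2^R$ such words, each of length $R(g+3)$ and with at most $2R$ zeros.

Start at price $q$, and lower the price by $w/R$ after the third round of each block. At a constant price, $011$ and $100$ give the same surplus. Hence (a) holds with every $\varepsilon_i=0$.

For (b), let $x$ be $v$ minus the price in the first three rounds of a block. Then $x>0$ and $x+w/R\le4w$. After the zero of $011$, the next two rounds give $(\gamma+\gamma^2)x=x$, and the rest of the block adds a positive amount. After either zero of $100$, the rest of the block gives at least
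$$\frac{\gamma^2(1-\gamma^g)}{1-\gamma}\Big(x+\frac wR\Big)=(1-\gamma^g)\Big(x+\frac wR\Big)\ge x+\frac wR-4w\gamma^g>x .$$
Later blocks contribute nonnegative amounts, so (b) follows. ∎
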